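# Trading Bound Tightness for Revenue When Choosing Lagrange Multipliers in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Lagrangian relaxation of the network revenue management problem, one set of multipliers produces both an upper bound and a table of capacity-dependent bid prices. We ask how much revenue the bid prices can guarantee when the bound must be within a factor $1+\epsilon$ of its minimum. We assume that requests are independent over time, each itinerary uses one seat on each of at most $L\ge2$ legs, and the multipliers are computed once. We construct multipliers that meet this requirement and earn at least a fraction $\min\{\epsilon/(L-1),1/L\}$ of the optimal expected revenue. This fraction is best possible up to an absolute constant for $\epsilon\le1/100$, and it is asymptotically exact as $L\to\infty$ for each fixed $\epsilon\in(0,1]$. In particular, the multipliers that minimize the bound carry no guarantee. Large capacities do not restore one. On a fixed four-leg network with time-varying demand, every exact minimizer earns an arbitrarily small fraction of the optimum under every tie-breaking rule. In contrast, on a fixed network whose optimal revenue grows linearly with the horizon, any fixed $\epsilon>0$ is compatible with asymptotic optimality.

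---

A bid price policy sells an itinerary when its fare covers the prices of the seats that it needs. Topaloglu (2009) obtains prices that respond to the remaining capacities by allocating each fare to the flight legs through Lagrange multipliers and solving one dynamic program per leg. Every choice of multipliers yields a policy, along with an upper bound on the optimal expected revenue. The method selects the multipliers with the smallest bound. This choice reflects a common experience, recorded by Talluri (2009), that tighter bounds tend to come with better controls.

In this paper, we ask whether the two uses of the multipliers are compatible, and we find that they can be in direct conflict. A leg that appears to have spare capacity in the relaxation receives almost none of a valuable connecting fare, because any share given to it would loosen the bound. The actual sales process may then sell its last seat cheaply and lose the connection. Guaranteeing each leg a small share prevents this, and we determine the worst-case cost of doing so.

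Our construction draws on the backward recursion of Ma, Rusmevichientong, Sumida and Topaloglu (2020), whose policy earns a fraction $1/(1+L)$ of the optimum. We also split each fare into a price and a surplus, as is customary for prophet inequalities; see Dütting, Feldman, Kesselheim and Lucier (2020). Ma, MacRury and Zhang (2024) use affine planes to show that $1/(1+L)$ cannot be improved against the deterministic linear program when $L$ is a prime power, and one of our examples borrows this geometry. Braverman, Derakhshan and Molina Lovett (2022) obtain half of the optimal online revenue for bipartite matching with edge arrivals. These papers do not require the prices to certify a nearly minimal bound.

Much is known about the bound itself. Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that it equals the bound from separable piecewise-linear value function approximations. On the policy side, Talluri and van Ryzin (1998) show that bid price controls need not be optimal, and de Farias and Van Roy (2003) explain that the objective used to fit a value function affects its greedy policy. For dynamic selection problems, Brown and Smith (2020) prove that optimal multipliers give asymptotically optimal policies if ties are broken properly. We are not aware of earlier work on the revenue attainable at a prescribed accuracy of the Lagrangian bound.

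Our contributions, all for itineraries that use one seat on each of at most $L$ legs, are as follows. 1) We give a backward pass that repairs any set of multipliers. With a suitable parameter, it loosens their bound by a factor of at most $1+\epsilon$ and guarantees a fraction $\min\{\epsilon/(L-1),1/L\}$ of the optimal revenue. 2) We show that this trade-off has the right order for all $L\ge2$ and $\epsilon\le1/100$, and the right constant for fixed $\epsilon\le1$ and large $L$. 3) We show that, under time-varying demand, exact minimizers can remain arbitrarily poor as capacities grow, regardless of which minimizer is used and how ties are broken. 4) We show that, on a fixed network with revenue linear in the horizon, any fixed tolerance in the bound removes this asymptotic failure.

Section 1 states the model and the question. Section 2 describes the repair, and Section 3 shows that its guarantee is tight. Sections 4 and 5 treat exact and approximate minimizers under large capacities.

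## 1 Problem Formulation

The time periods are $1,\dots,\tau$. Leg $i\in\mathcal L$ has integer capacity $c_i\ge1$. Itinerary $j\in\mathcal J$ has fare $f_j\ge0$ and uses one seat on each leg in a nonempty set $\mathcal L_j$, where $|\mathcal L_j|\le L$ and $L\ge2$. At most one request arrives in each period. It is for itinerary $j$ with probability $p_{jt}$, independently across periods. We let $V^*$ be the optimal expected revenue and assume that $V^*>0$.

Given real multipliers $\lambda=\{\lambda_{ijt}:i\in\mathcal L_j\}$, leg $i$ solves a single-leg problem in which a sale of itinerary $j$ in period $t$ pays $\lambda_{ijt}$. Its value functions satisfy $\vartheta_{i,\tau+1}=0$ and

$$\vartheta_{it}(x)=\vartheta_{i,t+1}(x)+\sum_{j:\,i\in\mathcal L_j}p_{jt}\,[\lambda_{ijt}-b_{it}(x)]^+ ,\tag{1}$$

where the bid prices are $b_{it}(x)=\vartheta_{i,t+1}(x)-\vartheta_{i,t+1}(x-1)$ for $x\ge1$ and $b_{it}(0)=\infty$. The dual function is

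$$U(\lambda)=\sum_{t,j}p_{jt}\Big[f_j-\sum_{i\in\mathcal L_j}\lambda_{ijt}\Big]^++\sum_i\vartheta_{i1}(c_i).\tag{2}$$

Topaloglu (2009) shows that $U$ is convex and that $U(\lambda)\ge V^*$ for all $\lambda$. Being piecewise linear, $U$ attains its minimum $U^*$. His formulation also has multipliers for $i\notin\mathcal L_j$. Setting them to zero leaves the bid prices unchanged and cannot increase the bound, so we omit them.

If the remaining capacities are $\{x_{it}\}$, then the greedy policy accepts a request for $j$ when

$$f_j>\sum_{i\in\mathcal L_j}b_{it}(x_{it})\tag{3}$$

and rejects it when the reverse strict inequality holds. Ties may be broken by any nonanticipating rule, and all of our results hold for every such rule. We let $R(\lambda)$ be the expected revenue of this policy.

Taking differences in (1) and using backward induction gives, for $x\ge1$,

$$b_{i,t-1}(x)=b_{it}(x)+\sum_{j:\,i\in\mathcal L_j}p_{jt}\Big(\operatorname{med}\{b_{it}(x),\lambda_{ijt},b_{it}(x-1)\}-b_{it}(x)\Big),\tag{4}$$

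where med is the median. In particular, $b_{it}(x)\le b_{i,t-1}(x)\le b_{it}(x-1)$. Thus the bid prices are nonnegative and nonincreasing in both $x$ and $t$. For $x\ge1$, they do not exceed any nonnegative upper bound on the multipliers of the leg.

We call $\lambda$ *$\epsilon$-tight* if $U(\lambda)\le(1+\epsilon)U^*$. The quantity that we study is

$$\rho_L(\epsilon)=\inf_{\text{instances}}\ \sup\big\{R(\lambda)/V^*:\lambda\text{ is $\epsilon$-tight}\big\}.$$

## 2 Repairing a Set of Multipliers

We start from arbitrary multipliers $\lambda^o$. We may assume that $\sum_{i\in\mathcal L_j}\lambda^o_{ijt}\ge f_j$. Indeed, adding a shortfall $d$ to one multiplier lowers the first sum in (2) by $p_{jt}d$ and raises the second by at most this amount.

We fix $\alpha\in[0,1/L]$ and define new multipliers for $t=\tau,\dots,1$. The bid prices $b_{it}$ of the new multipliers depend only on later periods, so they are available when we reach period $t$. We let

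$$s_{jt}=\Big[f_j-\sum_{i\in\mathcal L_j}b_{it}(c_i)\Big]^+,\qquad w_{ijt}=[\lambda^o_{ijt}-b_{it}(c_i)]^+ .$$

Here $s_{jt}$ is the surplus that the request would bring if no seat had yet been sold. Our assumption on $\lambda^o$ gives $\sum_iw_{ijt}\ge s_{jt}$. We scale these numbers down to $\bar w_{ijt}=s_{jt}w_{ijt}/\sum_kw_{kjt}$, with $0/0=0$, and set

$$s_{ijt}=\alpha s_{jt}+(1-\alpha|\mathcal L_j|)\,\bar w_{ijt},\qquad \lambda^\alpha_{ijt}=b_{it}(c_i)+s_{ijt}.\tag{5}$$

Each leg receives at least a fraction $\alpha$ of the surplus, and $\lambda^o$ guides the allocation of the rest. The pass takes the same order of work as one evaluation of (2).

We have $\sum_is_{ijt}=s_{jt}$, and hence $\sum_i\lambda^\alpha_{ijt}\ge f_j$. Summing (1) at $x=c_i$ over legs and periods yields

$$U(\lambda^\alpha)=\sum_i\vartheta_{i1}(c_i)=\sum_{t,j}p_{jt}\,s_{jt}.\tag{6}$$

The first proposition shows that the guaranteed share becomes a guaranteed fraction of the bound.

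**Proposition 1** *We have $R(\lambda^\alpha)\ge\alpha\,U(\lambda^\alpha)$.*

**Proof** Along the trajectory of the greedy policy, we define

$$d_{it}=b_{it}(x_{it})-b_{it}(c_i)\in[0,\infty],\qquad W_t=\sum_i\big(\vartheta_{it}(c_i)-\vartheta_{it}(x_{it})\big).$$

By (1) and (5), advancing one period without a sale decreases $W_t$ by

$$\sum_jp_{jt}\sum_{i\in\mathcal L_j}\big(s_{ijt}-[s_{ijt}-d_{it}]^+\big)=\sum_jp_{jt}\sum_{i\in\mathcal L_j}\min\{s_{ijt},d_{it}\}.$$

A sale then increases $W_{t+1}$ by the bid prices of the seats sold. Since $W_1=W_{\tau+1}=0$, the expected total of these bid prices equals the expected total of the decreases.

Beyond the bid prices, the policy collects $[f_j-\sum_ib_{it}(x_{it})]^+=[s_{jt}-\sum_id_{it}]^+$ from a request for $j$. Therefore,

$$R(\lambda^\alpha)=\mathbb E\sum_{t,j}p_{jt}\Big\{\Big[s_{jt}-\sum_{i\in\mathcal L_j}d_{it}\Big]^++\sum_{i\in\mathcal L_j}\min\{s_{ijt},d_{it}\}\Big\}.$$

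If $d_{it}\le s_{ijt}$ on all legs of $j$, then the expression in braces equals $s_{jt}$. Otherwise, one of the minima equals $s_{ijt}\ge\alpha s_{jt}$. The result follows from (6). □

The next proposition limits the damage to the bound.

**Proposition 2** *We have $U(\lambda^\alpha)\le U(\lambda^o)+(L-1)\,\alpha\,U(\lambda^\alpha)$.*

**Proof** We let $e_{ijt}=[s_{ijt}-\bar w_{ijt}]^+=\alpha\,[s_{jt}-|\mathcal L_j|\bar w_{ijt}]^+$. At least one leg of $j$ has $\bar w_{ijt}\ge s_{jt}/|\mathcal L_j|$, so

$$\sum_{i\in\mathcal L_j}e_{ijt}\le(L-1)\,\alpha\,s_{jt}.\tag{7}$$

Since $\bar w_{ijt}\le w_{ijt}$, we have $\lambda^\alpha_{ijt}\le\max\{\lambda^o_{ijt},b_{it}(c_i)\}+e_{ijt}$. For $x\le c_i$, we also have $b_{it}(x)\ge b_{it}(c_i)$, which gives

$$[\lambda^\alpha_{ijt}-b_{it}(x)]^+\le[\lambda^o_{ijt}-b_{it}(x)]^++e_{ijt}.$$

Thus $\vartheta_{it}\le T^o_{it}\vartheta_{i,t+1}+\sum_jp_{jt}e_{ijt}$ on $\{0,\dots,c_i\}$, where $T^o_{it}$ is the dynamic programming operator of leg $i$ under $\lambda^o$. This operator is monotone and commutes with the addition of constants. Writing $\vartheta^o$ for the value functions under $\lambda^o$, induction gives

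$$\vartheta_{i1}(c_i)\le\vartheta^o_{i1}(c_i)+\sum_{t}\sum_{j:\,i\in\mathcal L_j}p_{jt}e_{ijt}.$$

We sum over the legs and apply (6) and (7). □

For $\epsilon\le L-1$, a single pass with $\alpha=\epsilon/((1+\epsilon)(L-1))$ therefore loosens the bound by a factor of at most $1+\epsilon$ and earns at least $\alpha U^*$. A one-dimensional search over $\alpha$ does slightly better.

**Proposition 3** *For every $\epsilon\ge0$, there is an $\alpha\in[0,1/L]$ such that*

$$U(\lambda^\alpha)\le(1+\epsilon)\,U(\lambda^o),\qquad R(\lambda^\alpha)\ge\min\Big\{\frac{\epsilon}{L-1},\frac1L\Big\}\,U^*.$$

*Consequently, $\rho_L(\epsilon)\ge\min\{\epsilon/(L-1),1/L\}$.*

**Proof** If $\alpha=1/L$ satisfies the first inequality, then Proposition 1 gives the second. Suppose that it does not. Backward induction shows that $\lambda^\alpha$ is continuous in $\alpha$, where the inequality $0\le\bar w_{ijt}\le w_{ijt}$ handles a vanishing denominator. Proposition 2 gives $U(\lambda^\alpha)\le U(\lambda^o)$ at $\alpha=0$. Hence some $\alpha$ has $U(\lambda^\alpha)=(1+\epsilon)U(\lambda^o)$. For this value, Propositions 1 and 2 yield

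$$\epsilon\,U^*\le\epsilon\,U(\lambda^o)\le(L-1)\,\alpha\,U(\lambda^\alpha)\le(L-1)\,R(\lambda^\alpha).$$

The last claim follows by taking $\lambda^o$ to be a minimizer and using $U^*\ge V^*$. □

## 3 Tightness of the Trade-Off

To bound $\rho_L(\epsilon)$ from above, we must control all $\epsilon$-tight multipliers at once. We do so with a version of weak duality that keeps track of unused capacity.

The *sale probabilities* of a randomized single-leg policy are the probabilities that $j$ is requested and accepted in period $t$. If every request on leg $i$ arrives with certainty, then any numbers in $[0,1]$ with sum at most $c_i$ are sale probabilities, since we can randomize over the set of requests to accept.

**Proposition 4** *Let $0\le q_{jt}\le p_{jt}$ and $0\le\kappa_i\le1$. Suppose that, for every leg $i$, the numbers $\{q_{jt}:i\in\mathcal L_j\}$ equal $\kappa_i$ times the sale probabilities of some single-leg policy. Then every $\lambda$ satisfies*

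$$U(\lambda)\ge\sum_{t,j}f_jq_{jt}+\sum_i(1-\kappa_i)\,\vartheta_{i1}(c_i).\tag{8}$$

*If all $\kappa_i=1$ and (8) holds with equality, then each of these policies is optimal for (1). In this case, we also have $\sum_i\lambda_{ijt}=f_j$ when $0<q_{jt}<p_{jt}$, and $\sum_i\lambda_{ijt}\ge f_j$ when $0=q_{jt}<p_{jt}$.*

**Proof** We add the inequalities

$$q_{jt}\Big(f_j-\sum_{i\in\mathcal L_j}\lambda_{ijt}\Big)\le p_{jt}\Big[f_j-\sum_{i\in\mathcal L_j}\lambda_{ijt}\Big]^+,\qquad \sum_{t}\sum_{j:\,i\in\mathcal L_j}q_{jt}\lambda_{ijt}\le\kappa_i\,\vartheta_{i1}(c_i).$$

Equality in the sum forces equality in each of them, which gives the remaining claims. □

Thus a tight bound forces low prices on every leg with $\kappa_i<1$. In the examples below, the greedy policy sells such seats and thereby loses a much larger fare.

**Proposition 5** *(a) For all $L\ge2$ and $0\le\epsilon\le1/100$, we have*

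$$\frac{\epsilon}{L-1}\le\rho_L(\epsilon)\le\frac{180\,\epsilon}{L-1}.$$

*For $L=2$, the upper bound holds even on networks with a single hub.*

*(b) For each fixed $\epsilon\in(0,1]$, we have $\lim_{L\to\infty}L\,\rho_L(\epsilon)=\epsilon$.*

**Proof** The lower bounds follow from Proposition 3. Since $\rho_L$ is nondecreasing, it suffices to prove the upper bounds for $\epsilon>0$. We use three instances, each with unit capacities and $V^*\ge1$. In each one, $\lambda$ is any $\epsilon$-tight set of multipliers and $\pi_i=\vartheta_{i1}(1)$. The price of an unsold seat on leg $i$ never exceeds $\pi_i$, and it is zero in the last period in which the leg can be requested.

*Part (a) for $L\le4$.* The network has an inbound leg 0 and three groups of legs. Each group has inbound legs $u,u'$ and outbound legs $v,v',e$. Each group in turn receives the following requests, all with fare $\gamma=10\epsilon$.

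| Period | Request | Value of $q$ per itinerary |
|---|---|---|
| First | $\{u,v\}$ or $\{u',v'\}$, each with probability $1/2$ | $1/2$ |
| Second | $\{u,v'\}$ or $\{u',v\}$, each with probability $1/2$ | $1/4$ |
| Third | $\{u,e\}$ with certainty | $1/4$ |
| Fourth | $\{u',e\}$ with certainty | $1/4$ |

The horizon ends with three certain requests $\{0,e\}$, one for each group, with fare 1 and $q=1/3$.

On $u,u',v,v'$, these values of $q$ come from accepting the first request that arrives. They add up to 1 on leg 0 and to $5/6$ on each leg $e$. Proposition 4 applies with $\kappa_e=5/6$ and $\kappa_i=1$ elsewhere, giving

$$U(\lambda)\ge1+6\gamma+\tfrac16\sum_e\pi_e .$$

Allocating every fare to its inbound leg shows that $U^*\le1+6\gamma$. Hence $\pi_e\le6\epsilon(1+6\gamma)<\gamma$ in every group.

Within a group, each itinerary of the first period shares a leg with each itinerary of the second. Thus at least one of $u,u'$ is unsold when its last request arrives. Its price is then zero, so (3) sells the seat on $e$ unless that seat is already gone. All three requests with fare 1 are lost, and each group makes at most two sales. Therefore, $R(\lambda)\le6\gamma=60\epsilon\le180\epsilon/(L-1)$.

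*Part (a) for $L\ge5$.* We let $n=\lfloor(L+1)/2\rfloor\ge3$ and $\gamma=3\epsilon/(n-1)$. There is a leg $P_{kl}$ for each unordered pair in $\{1,\dots,2n\}$ and a leg $Q_{kl}$ for each unordered pair in $\{1,\dots,n\}$. There are also legs $e_k,e'_k$ for $k\le n$ and a leg 0. The following requests arrive with certainty, in this order.

1. For $k\le2n$, request $A_k$ uses all legs $P_{kl}$ with $l\ne k$ and has fare $\gamma$.
2. For $k\le n$, request $B_k$ uses $P_{2k-1,2k}$, $e_k$, $e'_k$ and all legs $Q_{kl}$ with $l\ne k$, and has fare $\gamma$.
3. Two requests with fare 1 use $\{0,e_1,\dots,e_n\}$ and $\{0,e'_1,\dots,e'_n\}$.

Each request uses at most $2n-1\le L$ legs. We take $q=0$ for each $B_k$ and $q=1/2$ otherwise. Proposition 4 gives

$$U(\lambda)\ge1+n\gamma+\sum_{k<l}\pi_{Q_{kl}}+\tfrac12\sum_k(\pi_{e_k}+\pi_{e'_k}).$$

Every request uses leg 0 or one of the legs $P_{2k-1,2k}$. Allocating its fare to that leg shows that $U^*\le1+n\gamma$.

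Suppose that no $B_k$ is sold. At most one $A_k$ is sold, so at least $n-1$ of the requests $B_k$ are feasible on arrival, and each of them must be priced at $\gamma$ or more. However, the leg $P_{2k-1,2k}$ has price zero at that time, so their prices total at most

$$2\sum_{k<l}\pi_{Q_{kl}}+\sum_k(\pi_{e_k}+\pi_{e'_k})\le2\epsilon(1+n\gamma)<3\epsilon=(n-1)\gamma .$$

This is a contradiction. Hence some $B_k$ is sold, which blocks all later requests. We obtain $R(\lambda)\le2\gamma\le16\epsilon/(L-1)$.

*Part (b).* We let $r$ be the largest prime below $L$, so that $r/L\to1$ by the prime number theorem. For large $L$, we set

$$n=\lceil r^{2/3}\rceil,\qquad\eta=r^{-1/3},\qquad\gamma=\frac{\epsilon}{(1-\eta)(r-1)-2n}.$$

The legs are the points of the plane $\mathbb F_r^2$, together with a leg 0. In period $t\le n$, the request is a uniformly random line of slope $t$, with fare $\gamma$. Afterwards, each of the $r$ vertical lines is requested together with leg 0, with certainty and with fare 1.

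We take $q=1/r$ for the last $r$ requests and $q=0$ otherwise. Proposition 4 gives $U(\lambda)\ge1+(1-1/r)\sum_{i\ne0}\pi_i$. Using multipliers 1 on leg 0 and zero elsewhere gives $U^*\le1+n\gamma$. Since $\epsilon\le1$, it follows that

$$\frac1r\sum_{i\ne0}\pi_i\le\frac{\epsilon+2n\gamma}{r-1}=(1-\eta)\gamma .$$

As long as nothing has been sold, the left side bounds the expected price of the random line. By Markov's inequality, the line is sold with probability at least $\eta$. Such a sale blocks every later request, because lines with different directions intersect. Therefore, $R(\lambda)\le\gamma+(1-\eta)^n=(1+o(1))\,\epsilon/L$. □

## 4 Exact Minimizers with Large Capacities

The preceding examples have one seat per leg, and one may expect the difficulty to fade when capacities and demand grow together. The following proposition shows that it need not.

**Proposition 6** *For every $\eta>0$, there is a four-leg network with fixed fares and at most two legs per itinerary that has the following property. There are instances indexed by $\theta=1,2,\dots$, with time-varying demand, capacities proportional to $\theta$, and $\tau$ and $V^*$ of order $\theta$, such that $R(\lambda)\le\eta V^*$ for every minimizer $\lambda$ of $U$ and all sufficiently large $\theta$. This remains true if the policy is changed arbitrarily after the first fifth of the horizon.*

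The last statement covers the five equally spaced computations of the multipliers in Topaloglu (2009), provided that the minimization is exact.

**Proof** *The instance.* We let $h=0.99$. We choose $n$ so that the difference of two independent $\mathrm{Bin}(n,h)$ variables falls in any given five consecutive integers with probability at most $1/2$. With $M=100(n+1)\theta$, the capacities are

$$c_0=\theta,\qquad c_1=c_2=M,\qquad c_3=3\theta .$$

A *high request* uses only leg 1 or only leg 2 and has fare 2. In two opening periods, one for each of these legs, a high request arrives with probability $h$. There follow $M$ rounds, numbered backward as $m=M,\dots,1$. Each round begins with two periods like the opening ones and continues with *low requests*, which arrive with certainty and have fare 2 for two legs.

- A *through round* has the single low request $\{1,2\}$.
- A *side round* has the two low requests $\{1,3\}$ and $\{2,3\}$.

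The rounds form $100\theta$ cycles, each consisting of $n$ through rounds followed by one side round. After the rounds, each of legs 1, 2 and 3 receives one certain single-leg request with fare 1. Finally, there are $4\theta$ certain requests for $\{0,3\}$ with fare $F>2$. Thus $V^*\ge F\theta$.

*A solution of the relaxation.* On legs 1 and 2, we consider the following reference policy. It accepts a high request whenever a seat is left, and it accepts the low request of round $m$ exactly when at least $m$ seats are left.

By induction, this policy enters round $m$ with $m-1$ seats if all earlier high requests have arrived, and with $m$ seats otherwise. It therefore sells the low request of round $m$ with probability $(1-h)(1-h^{M-m+1})\in(0,1)$. On every sample path, it sells all seats by the end of round 1 and serves as many high requests as the capacity permits.

The sale probabilities of the low requests in the side rounds total $2\theta-\Delta$, where

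$$0<\Delta=2(1-h)\sum_{k=1}^{100\theta}h^{k(n+1)}\le\frac{2h^2}{1+h}<1 .$$

We assign probability $\Delta$ to the single-leg request on leg 3 and probability $1/4$ to each request for $\{0,3\}$. On legs 0 and 3, all requests are certain, and the assigned probabilities lie in $(0,1)$ and sum to the capacity. This defines $q$ as in Proposition 4, with all $\kappa_i=1$.

Consider the multipliers that equal 2 for high requests, $F-1$ on leg 0 and 1 everywhere else. They sum to the fares, and all four single-leg policies are optimal for them. Hence $U^*=\sum f_jq_{jt}$, and the equality case of Proposition 4 applies to every minimizer.

*The bid prices of a minimizer.* We fix any minimizer. All of its multipliers for the requests on leg 3 are equal, since otherwise moving probability between two requests would improve the policy of that leg. The single-leg request shows that their common value is 1. Therefore, every seat on leg 3 has price 1 throughout the rounds. Since the multipliers of each low request sum to 2, the low requests of the side rounds also have multiplier 1 on legs 1 and 2.

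On leg 1 or 2, we let $\beta_m(x)$ be the marginal value of the $x$-th seat when $m$ rounds remain. The price for the low request of round $m$ is then $\beta_{m-1}(x)$. We claim that, on both legs,

$$\beta_m(m)=1+h^m\quad(m\ge1),\qquad \beta_m(m+1+k)=\mathbb P\{\mathrm{Bin}(m,h)\ge k\}\quad(m,k\ge0).\tag{9}$$

We use repeatedly that the reference policy is optimal. If it accepts a request in a state that it reaches with positive probability, then the multiplier is at least the price in that state.

For $m=0$, we have $\beta_0(x)=0$ for $x\ge2$. The final single-leg request has $q=0$, so $\beta_0(1)\ge1$. Round 1 is a side round, and the reference policy may sell its last seat there for the multiplier 1. Thus $\beta_0(1)=1$.

Suppose that (9) holds for $m-1$. The reference policy accepts the low request of round $m$ with $m$ seats, so its multiplier is at least $\beta_{m-1}(m)=1$. In a through round, this holds on both legs and the two multipliers sum to 2. Hence the multiplier is 1 in either type of round. By (4), the marginal values $\hat\beta$ just before the low request satisfy

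$$\hat\beta(m)=1,\qquad \hat\beta(x)=\beta_{m-1}(x-1)\ \text{ for }x\ge m+1,\qquad \hat\beta(m-1)=1+h^{m-1}\ \text{ if }m\ge2 .$$

If $m\ge2$, then the reference policy accepts the high request with $m-1$ seats, so its multiplier is at least $1+h^{m-1}$. If $m=1$, then the high request is sometimes served and sometimes blocked, so its multiplier equals $2=1+h^0$. In both cases, (4) gives

$$\beta_m(m)=(1-h)+h(1+h^{m-1}),\qquad \beta_m(x)=(1-h)\hat\beta(x)+h\hat\beta(x-1)\ \text{ for }x\ge m+1 .$$

These identities establish (9).

*The greedy policy.* We consider the first $10\theta$ cycles, in which $m>0.9M$. Suppose that leg 1 or 2 has at most $m-1$ seats when a low request for it arrives in round $m$. Its price is then at least $1+h^{m-1}$. If the request uses leg 3, it is rejected. If it is for $\{1,2\}$, then the other leg has price at least $\beta_{m-1}(M)$, and

$$1-\beta_{m-1}(M)=\mathbb P\{\mathrm{Bin}(m-1,h)<M-m\}\le2^{m-1}(1-h)^{(m-1)/2}<h^{m-1}.$$

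The two prices total more than 2, so this request is also rejected.

It follows by induction that both legs enter each of these rounds with at least $m-1$ seats. Every high request in these rounds is therefore priced at most $1+h^{m-1}<2$ and is accepted.

Sales of $\{1,2\}$ do not affect the difference between the remaining capacities of legs 1 and 2. Over the through rounds of a cycle, this difference thus changes by the difference of two independent $\mathrm{Bin}(n,h)$ variables. Conditional on the history before the cycle, its absolute value is at least 3 at the start of the side round with probability at least $1/2$.

When this happens in round $m$, one leg has at least $m+2$ seats, and it still has at least $m+1$ when its low request arrives. By (9), its price is strictly below 1. The policy then sells a seat on leg 3, unless none is left.

The number of cycles in which this happens stochastically dominates $\mathrm{Bin}(10\theta,1/2)$. Since $c_3=3\theta$, leg 3 sells out during these cycles with probability tending to one, uniformly over minimizers and tie-breaking rules. These cycles lie in the first fifth of the horizon, and no request with fare $F$ can be served once leg 3 is sold out. Hence

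$$R(\lambda)\le2(2M+3\theta)+o(\theta).$$

Choosing $F>(400(n+1)+6)/\eta$ completes the proof. □

The relaxation lets each of legs 1 and 2 use the through itinerary to offset its own demand fluctuations. The actual policy cannot do this for both legs at once. The resulting spare seats are sold together with seats on leg 3, whose price does not react.

## 5 Approximate Minimizers with Large Capacities

We now show that exactness is essential in Proposition 6. We let $\zeta^*\ge V^*$ be the optimal value of the deterministic linear program

$$\max\Big\{\sum_jf_jy_j:\ \sum_{j:\,i\in\mathcal L_j}y_j\le c_i\ \ \forall i,\quad 0\le y_j\le\sum_tp_{jt}\ \ \forall j\Big\}.$$

We take an optimal solution $y$ and optimal capacity prices $\mu$. These prices satisfy $0\le\mu_i\le\bar f$, where $\bar f=\max_jf_j$. With $g_j=f_j-\sum_{i\in\mathcal L_j}\mu_i$, duality gives $\zeta^*=\sum_i\mu_ic_i+\sum_{t,j}p_{jt}[g_j]^+$.

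We call a pair $(j,t)$ *planned* if $\sum_{t'\le t}p_{jt'}\le y_j$. When $p_{jt}>0$, complementary slackness gives $g_j\ge0$ for planned pairs and $g_j\le0$ for unplanned pairs. For $\delta\in(0,1]$, we define

$$\lambda_{ijt}=\begin{cases}\mu_i+\delta&\text{if $(j,t)$ is planned}\\ \mu_i-\delta&\text{otherwise.}\end{cases}\tag{10}$$

**Proposition 7** *Fix the network, the fares and $\delta$. There is a constant $K$ such that, for all capacities, all request probabilities and all $\tau\ge2$, the multipliers in (10) satisfy*

$$U(\lambda)\le\zeta^*+L\delta\tau,\qquad R(\lambda)\ge\zeta^*-K\sqrt{\tau\log\tau}.$$

**Proof** We let $N_{it}$ and $N'_{it}$ be the expected numbers of planned and unplanned requests on leg $i$ from period $t$ onward. We define

$$\psi_{it}(x)=\mu_ix+\delta N_{it}-\vartheta_{it}(x).$$

A single-leg policy sells at most $x$ seats, and it makes at most $N_{it}$ planned sales in expectation. Therefore, $\vartheta_{it}(x)$ is at most $\mu_ix+\delta N_{it}$ and at most $(\mu_i+\delta)x$. If $\mu_i>\delta$, it is also at most $(\mu_i-\delta)x+2\delta N_{it}$. Equivalently,

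$$\psi_{it}(x)\ge\delta\,[N_{it}-x]^+,\qquad\text{and}\qquad \psi_{it}(x)\ge\delta\,(x-N_{it})\ \text{ if }\mu_i>\delta .\tag{11}$$

Substituting $\vartheta_{i1}(c_i)\le\mu_ic_i+\delta N_{i1}$ into (2), we see that each pair $(j,t)$ adds at most $L\delta p_{jt}$ to $\zeta^*$. This proves the first claim.

For the second claim, we assign period $t$ the loss $\ell_t=[g_j]^+-g_j\mathbf 1(\text{accept})\ge0$ if $j$ is requested, and zero if there is no request. We let

$$Z_t=\sum_{t'<t}\ell_{t'}+\sum_i\psi_{it}(x_{it}).$$

Since $\psi_{i,\tau+1}(x)=\mu_ix$, we have $\mathbb EZ_{\tau+1}=\zeta^*-R(\lambda)$.

Feasibility and complementary slackness give $N_{i1}\le c_i$ and $\mu_i(c_i-N_{i1})\le\bar f|\mathcal J|$. The number of planned requests on a leg has variance at most $\tau$, so accepting them while seats last shows that $\vartheta_{i1}(c_i)\ge(\mu_i+\delta)(N_{i1}-\sqrt\tau)$. Thus $Z_1=O(\sqrt\tau)$.

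We write $b_i=b_{it}(x_{it})$. By (1) and (3), the conditional mean of $Z_{t+1}-Z_t$ is $\sum_jp_{jt}E_{jt}$, where

$$E_{jt}=[g_j]^+-\Big[f_j-\sum_{i\in\mathcal L_j}b_i\Big]^++\sum_{i\in\mathcal L_j}\Big([\lambda_{ijt}-b_i]^+-\delta\,\mathbf 1((j,t)\text{ planned})\Big).$$

We always have $E_{jt}\le A$, where $A=(L+1)\bar f$. For pairs with $p_{jt}>0$, better bounds hold in two cases.

First, suppose that the pair is planned and none of its legs is sold out. Then $b_i\le\mu_i+\delta$, so $E_{jt}=(f_j-\sum_ib_i)-[f_j-\sum_ib_i]^+\le0$.

Second, suppose that the pair is unplanned. Then $E_{jt}\le\sum_i[\mu_i-\delta-b_i]^+$, and only legs with $\mu_i>\delta$ contribute. For such a leg, we let $D_{it}$ be its number of requests after period $t$. The median in (4) is at least $\min\{\mu_i-\delta,b_{it}(x-1)\}$, so backward induction gives

$$b_{it}(x)\ge(\mu_i-\delta)\,\mathbb P\{D_{it}\ge x\}.$$

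We let $\Lambda=1+\sqrt{\tau\log\tau}$. If $x_{it}\le N_{it}+N'_{it}-\Lambda$, then Hoeffding's inequality shows that the leg contributes at most $\bar f/\tau^2$.

We handle the remaining situations by attaching two flags to each leg. Once raised, a flag stays raised.

- The first flag is raised when $x_{it}=0$. Its weight in period $t$ is $N_{it}$.
- The second flag is raised when $\mu_i>\delta$ and $x_{it}>N_{it}+N'_{it}-\Lambda$. Its weight in period $t$ is $N'_{it}$.

We let $Y_t$ be $Z_t+\Lambda$ plus $A$ times the total weight of the raised flags. By (11), the weight of a flag is at most $(Z_t+\Lambda)/\delta$ when it is raised. Raising it therefore multiplies $Y_t$ by at most $1+A/\delta$.

With the flags held fixed, one period increases $Y_t$ by at most $L\bar f/\tau^2$ in conditional expectation. Indeed, every pair not covered by the two better bounds is counted in the weight of a raised flag, and its removal lowers that weight by $p_{jt}$.

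Now we multiply $Y_t$ by $1+A/\delta$ once for each flag that is not yet raised. This product does not increase when a flag is raised, and its expected increase in a period is at most $(1+A/\delta)^{2|\mathcal L|}L\bar f/\tau^2$. Therefore,

$$\mathbb EZ_{\tau+1}\le(1+A/\delta)^{2|\mathcal L|}\,(Z_1+\Lambda+L\bar f)=O\big(\sqrt{\tau\log\tau}\big).\qquad\square$$

Consider any sequence of instances with a fixed network and fixed fares, in which $\tau\to\infty$ and $V^*\ge a\tau$ for some $a>0$. The sequence in Proposition 6 is of this type. Given $\epsilon>0$, we choose $\delta<a\epsilon/L$. Since $U^*\ge V^*\ge R(\lambda)$, Proposition 7 shows that the multipliers in (10) are eventually $\epsilon$-tight and that $R(\lambda)/V^*\to1$.

Policies that re-solve linear programs attain smaller losses under stationary demand; see Bumpensanti and Wang (2020). The content of Proposition 7 is that one set of multipliers, computed once, serves both purposes.

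## 6 Conclusions

We studied whether the multipliers that give a tight bound can also give reliable bid prices when itineraries use one seat on each of at most $L$ legs. For small $\epsilon$, a bound within a factor $1+\epsilon$ of its minimum is compatible with a worst-case revenue fraction of order $\epsilon/L$ and no more. One additional backward pass attains this order. On a fixed network with revenue growing linearly in the horizon, any fixed tolerance permits asymptotic optimality, whereas exact minimization can lose nearly all revenue.

These are worst-case statements, and they are consistent with the good performance of the method on standard test problems. Our large-capacity example relies on cyclic demand and exponentially small price differences. We leave open whether exact minimizers can fail asymptotically under stationary demand, and what they guarantee when recomputed in every period.

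## References

Braverman, M., Derakhshan, M. and Molina Lovett, A. (2022), 'Max-weight online stochastic matching: Improved approximations against the online benchmark', *Proceedings of the 23rd ACM Conference on Economics and Computation*.

Brown, D. B. and Smith, J. E. (2020), 'Index policies and performance bounds for dynamic selection problems', *Management Science* **66**(7).

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

de Farias, D. P. and Van Roy, B. (2003), 'The linear programming approach to approximate dynamic programming', *Operations Research* **51**(6), 850–865.

Dütting, P., Feldman, M., Kesselheim, T. and Lucier, B. (2020), 'Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs', *SIAM Journal on Computing* **49**(3).

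Kunnumkal, S. and Talluri, K. (2016), 'On a piecewise-linear approximation for network revenue management', *Mathematics of Operations Research* **41**(1), 72–91.

Ma, W., MacRury, C. and Zhang, J. (2024), 'Online contention resolution schemes for network revenue management and combinatorial auctions', arXiv:2403.05378.

Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3), 834–855.

Talluri, K. (2009), On bounds for network revenue management, Working Paper 1066, Universitat Pompeu Fabra, Barcelona.

Talluri, K. and van Ryzin, G. (1998), 'An analysis of bid-price controls for network revenue management', *Management Science* **44**(11), 1577–1593.

Topaloglu, H. (2009), 'Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management', *Operations Research* **57**(3), 637–649.

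Vossen, T. W. M. and Zhang, D. (2015), 'Reductions of approximate linear programs for network revenue management', *Operations Research* **63**(6), 1352–1371.
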